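# Coherence Functions for Cost-sensitive Margin-based Classification Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The coherence function of Zhang, Jordan, Li and Yeung is a smooth convex majorization of the 0-1 loss that decreases in every margin. It is Fisher consistent, and its unique risk minimizer determines the class probabilities. We determine exactly which misclassification costs admit a loss with these properties. Such a loss exists if and only if a class of probability zero is never an optimal prediction. This condition can be tested by one linear program, allows asymmetric costs, and holds for every hierarchical (ultrametric) cost. Inserting weights and margins into the original formula reaches only class-weighted 0-1 costs, so we construct a new family of coherence functions by smoothing an obstacle problem on the set of classes. The family satisfies an excess risk bound that does not deteriorate as the temperature falls. Its limit at zero temperature is a hinge loss that remains consistent, whereas the limit of the original function is inconsistent even for the 0-1 cost.

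## 1 Introduction

Support vector machines, boosting and logistic regression assign a score to each class, predict the class of largest score, and are trained by rewarding the margins of the true class over its competitors. For the 0-1 loss this principle is compatible with convexity, smoothness and statistical consistency. In particular, Zhang et al. (2009, Theorem 1) proved that their *coherence function* has a unique risk minimizer, which ranks the classes correctly and from which the class probabilities can be recovered.

In many problems some errors cost more than others, and the known surrogates then give up part of this picture. Putting the costs into the margins (Tsochantaridis et al., 2005; Gimpel and Smith, 2010) generally destroys consistency (Nowak-Vila et al., 2022; Mao et al., 2023). The consistent losses of Lee et al. (2004) can grow without bound as the margins improve. The hinge losses of Duchi et al. (2018) and Fathony et al. (2018) do not estimate probabilities. The smooth losses of Cao et al. (2025) cover all costs, but they replace the largest-score rule by a specially designed prediction rule.

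Our aim is to extend the theorem of Zhang et al. (2009) to as many costs as possible while keeping the margin principle and the largest-score rule. The main result is the following.

> A cost matrix admits a smooth, convex, Fisher-consistent margin loss, whose unique minimizer determines the class probabilities, if and only if every Bayes-optimal class has positive probability under every distribution.

The sufficiency proof is constructive. The resulting losses also obey an excess risk bound that is uniform at low temperature. For the 0-1 cost they retain uniqueness, order preservation and probability recovery, and they stay consistent at zero temperature.

Section 2 fixes the definitions and reviews earlier losses. Section 3 constructs the new functions and states their properties. Section 4 shows how to evaluate them, Section 5 treats several families of costs, and Section 6 concludes. The longer proofs are in the appendices.

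## 2 Problem Formulation

There are $m\ge2$ classes. Predicting $j$ when the true class is $c$ costs $D_{cj}$, where $D_{cc}=0$ and $D_{cj}>0$ for $j\ne c$. The matrix $D$ need not be symmetric. For a vector $P$ of class probabilities, the expected costs and the set of Bayes classes are

$$r_j(P)=\sum_{c=1}^mP_cD_{cj},\qquad \mathcal B(P)=\operatorname*{argmin}_j r_j(P).$$

We write $\mathbf 1$ for the vector of ones and $\mathbf e_j$ for the coordinate vectors. Inequalities between vectors are coordinatewise, and $\operatorname{argmax}\mathbf g$ is the set of indices of the largest coordinates of $\mathbf g$.

### 2.1 Costs and Margins

A score function $\mathbf g(\mathbf x)\in\mathbb R^m$ predicts a class $\phi(\mathbf x)\in\operatorname{argmax}\mathbf g(\mathbf x)$, with ties broken by any measurable rule. The *margins* of class $c$ are the differences $g_c-g_j$, $j\neq c$. They ignore a common shift of the scores, so uniqueness is always understood in $\mathcal G=\{\mathbf g:\sum_jg_j=0\}$.

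**Definition 1** *A loss $\zeta$ is a* margin loss *if $\zeta(\mathbf g,c)=f_c\big((g_c-g_j)_{j\ne c}\big)$, where $f_c:(-\infty,\infty]^{m-1}\to[0,\infty)$ is continuous, strictly decreasing in each argument, and zero at $(\infty,\dots,\infty)$. It is a* majorization *of $D$ if, for some $\alpha>0$, $\zeta(\mathbf g,c)\ge\alpha D_{cj}$ whenever $j\in\operatorname{argmax}\mathbf g$.*

An infinite margin simply removes a competitor. The conditional risk of a loss is $R_\zeta(P,\mathbf g)=\sum_cP_c\,\zeta(\mathbf g,c)$. The next definition is the cost-sensitive form of Definition 2 of Zhang et al. (2009).

**Definition 2** *A loss $\zeta$ is* Fisher consistent for $D$ *if, for every $P>0$, the function $R_\zeta(P,\cdot)$ has a unique minimizer $\hat{\mathbf g}\in\mathcal G$ and $\operatorname{argmax}\hat{\mathbf g}=\mathcal B(P)$.*

If $P(X)$ denotes the class probabilities given a random input $X$, the excess cost and the excess risk are

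$$\mathcal E_D=E\Big[r_{\phi(X)}(P(X))-\min_jr_j(P(X))\Big],\qquad 
\mathcal E_\zeta=E\Big[R_\zeta(P(X),\mathbf g(X))-\inf_{\mathbf g'}R_\zeta(P(X),\mathbf g')\Big].$$

The condition that governs our results is known in game theory as the total bandwagon property (Kandori and Rob, 1998).

**Definition 3** *The matrix $D$ has the* bandwagon property *if, for every probability vector $P$, every $k\in\mathcal B(P)$ has $P_k>0$.*

Equivalently, all of the numbers

$$v_k(D)=\min_{P:\,P_k=0}\Big\{r_k(P)-\min_{j\ne k}r_j(P)\Big\},\qquad k=1,\dots,m, \tag{1}$$

are positive.

### 2.2 Cost-sensitive Losses

Consider the convex margin losses

$$\zeta(\mathbf g,c)=w_c\,T\log\Big[1+\sum_{j\ne c}K_{cj}\exp\frac{g_j-g_c}{T}\Big],\qquad T,\ w_c,\ K_{cj}>0. \tag{2}$$

The original coherence function has $w_c=1$ and $K_{cj}=e^{1/T}$. Zhang et al. (2009) showed that it is Fisher consistent for the 0-1 cost, that $P_i<P_j$ implies $\hat g_i<\hat g_j$, and that $P$ is an explicit function of $\hat{\mathbf g}$. For two classes, Zhang et al. (2012) added the bound $\mathcal E_D\le(2\mathcal E_\zeta/T)^{1/2}$. As $T\to0$ the function tends to the hinge loss of Crammer and Singer (2001), which is inconsistent for $m\geq 3$ (Zhang, 2004).

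The family (2) also contains the softmax-margin loss of Gimpel and Smith (2010) and the cost-weighted logistic loss of Beijbom et al. (2014). Mao et al. (2023) showed that the former is not consistent in general. In fact no choice of the parameters helps.

**Proposition 1** *If a loss of the form (2) is Fisher consistent for $D$, then every row of $D$ is constant off the diagonal.*

Losses that are consistent for general costs have a different form. Lee et al. (2004) use $\sum_jD_{cj}[g_j+1/(m-1)]_+$ on $\mathcal G$. This is not a margin loss: at $\mathbf g=(2t,t,-3t)$ both margins of class 1 tend to infinity with $t$, and so does its loss. Cost-weighted sums of log-likelihoods over all classes (Mao et al., 2023) behave similarly.

The closest constructions to ours start from the convex conjugate of the negative Bayes risk. This gives a piecewise linear loss (Duchi et al., 2018; Fathony et al., 2018). If $P>0$ has a single Bayes class $j$, its minimizer is the negative of column $j$ of $D$, up to a shift. The minimizer therefore identifies $j$ but carries no further information on $P$. Cao et al. (2025) smooth this loss and obtain probability estimates and a linear excess risk bound, with predictions read from an auxiliary optimization problem. Theorem 2 below shows when a convex margin loss can dispense with such a prediction rule.

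## 3 Cost-sensitive Coherence Functions

We convert the scores into a randomized prediction and charge its expected cost. The conversion is chosen so that this cost, together with a penalty on the true class, is convex and decreasing in the margins.

### 3.1 Definition

Call an $m\times m$ matrix $L$ *admissible* for $D$ if

$$L\mathbf 1=L^\top\mathbf 1=\mathbf 0,\qquad L_{cj}<0\quad\text{and}\quad(DL)_{cj}>0\quad\text{for all }c\ne j. \tag{3}$$

These conditions are homogeneous and linear in $L$, so one linear program decides whether they can be met.

**Lemma 1** *If $D$ has the bandwagon property, then an admissible $L$ exists.*

Fix an admissible $L$ and a number $M>0$ such that all entries of

$$N=DL+MI$$

are positive. Fix also a $C^\infty$ function $h:(0,\infty)\to[0,\infty)$ with $h''>0$ on $(0,1)$, $h=0$ on $[1,\infty)$ and $h(0+)=\infty$. One choice is $h(t)=t^{-1}e^{-2/(1-t)}$ for $t<1$. For a temperature $0<T<1$ let $h_T(t)=Th(t/T)$. This function is convex and nonincreasing, and it vanishes for $t\ge T$.

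Given $\mathbf g$, we define vectors $\mathbf u$ and $\mathbf q$ by

$$\mathbf q=\mathbf 1+L\mathbf u>\mathbf 0,\qquad u_j=g_j+h_T(q_j),\quad j=1,\dots,m. \tag{4}$$

Then $\mathbf q$ lies in $\mathcal Q=\{\mathbf q>\mathbf 0:\sum_jq_j=m\}$, and $\mathbf q/m$ is the randomized prediction.

**Lemma 2** *For every $\mathbf g\in\mathbb R^m$, system (4) has a unique solution, which is $C^\infty$ in $\mathbf g$. Moreover:*

(i) *Each $u_j$ is a convex nondecreasing function of $\mathbf g$. The Jacobian of $\mathbf u$ is $J=(I+WL)^{-1}$, where $W=\operatorname{diag}(-h_T'(q_j))$. It satisfies $J\ge0$ and $J\mathbf 1=\mathbf 1$.*

(ii) *We have $\max_j g_j=\max_ju_j$ and $\operatorname{argmax}\mathbf g=\operatorname{argmax}\mathbf u$. Every $j$ in this set has $q_j\ge1$.*

(iii) *The map $\mathbf g\mapsto\mathbf q$ ignores common shifts and is a bijection from $\mathcal G$ onto $\mathcal Q$.*

One more ingredient is needed only for distributions with several Bayes classes. It makes ties among the scores coincide with ties among the expected costs.

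**Lemma 3** *There is a convex $C^\infty$ function $B:\mathbb R^m\to\mathbb R$, strictly convex on the closure $\bar{\mathcal Q}$, with the following property. If $\mathbf q=\mathbf 1+L\mathbf u$, then $\partial_kB(\mathbf q)\le0$ for every $k$, with equality exactly when $k\in\operatorname{argmax}\mathbf u$.*

After multiplying $B$ by a small positive constant, we may assume that on $\bar{\mathcal Q}$, for all $i$ and $k$,

$$\|\nabla B\|_\infty\le\min_{c\ne j}D_{cj},\qquad\|L^\top\nabla B\|_\infty\le\min_{c,j}N_{cj},\qquad(\mathbf e_i-\mathbf e_k)^\top\nabla^2B\,(\mathbf e_i-\mathbf e_k)\le1. \tag{5}$$

For $0<T<1$ and $0\le\varepsilon<1$, the *cost-sensitive coherence function* is

$$\mathcal C(\mathbf g,c)=\sum_{j=1}^mD_{cj}q_j+Mh_T(q_c)+\varepsilon\big[B(\mathbf q)-B(m\mathbf e_c)\big]. \tag{6}$$

The vector $\mathbf q$ serves only to define the loss. Predictions are still made by the largest score.

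Several of these tools have precedents. Condition (3) is a relative of the hidden Z-matrix condition, and Lemma 2 adapts the least-element argument, both from the theory of linear complementarity (Cottle et al., 1992). The flat part of $h_T$ gives (6) an affine central region. Such a region is what reconciles smoothness with linear risk bounds in Cao et al. (2025) and Mohri and Zhong (2026). Wang and Scott (2024) use the sign pattern of the gradient matrix to invert the link of permutation-equivariant losses, and our recovery of $P$ rests on the same idea.

### 3.2 Properties

Our first theorem carries the result of Zhang et al. (2009) over to every cost with an admissible matrix.

**Theorem 1** *Let $L$ be admissible for $D$, and let $\mathcal C$ be defined by (6).*

(i) *$\mathcal C$ is a convex $C^\infty$ margin loss, and $\mathcal C(\mathbf g,c)\ge(1-\varepsilon)D_{cj}$ for $j\in\operatorname{argmax}\mathbf g$.*

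(ii) *For every $P>0$ the risk $R_{\mathcal C}(P,\cdot)$ has a minimizer $\hat{\mathbf g}\in\mathcal G$. If $\varepsilon>0$, the minimizer is unique and $\operatorname{argmax}\hat{\mathbf g}=\mathcal B(P)$. If $\varepsilon=0$, the same holds whenever $P$ has a single Bayes class.*

(iii) *Let $\hat{\mathbf q}$ correspond to any such minimizer. Then $P$, together with a scalar $\nu$, is the unique solution of the linear system*

$$\Big[D^\top+M\operatorname{diag}\big(h_T'(\hat q_c)\big)\Big]P+\varepsilon\nabla B(\hat{\mathbf q})=\nu\mathbf 1,\qquad\mathbf 1^\top P=1. \tag{7}$$

No convex margin loss reaches any other cost, even under a much weaker notion of consistency.

**Theorem 2** *The following statements about $D$ are equivalent.*

(a) *$D$ has the bandwagon property.*

(b) *An admissible matrix exists.*

(c) *There is a convex $C^\infty$ margin loss that majorizes $D$, is Fisher consistent for $D$, and whose minimizer determines $P$ for every $P>0$.*

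(d) *There is a convex margin loss such that, for every $P>0$ with a single Bayes class $k$, some risk minimizer $\hat{\mathbf g}$ has $k\in\operatorname{argmax}\hat{\mathbf g}$.*

The theorem of Zhang et al. (2009) also orders the classes below the top one. That conclusion holds for (6) under the 0-1 cost, and it cannot be extended beyond class-weighted 0-1 costs.

**Proposition 2** (i) *For the 0-1 cost take $L=I-\mathbf 1\mathbf 1^\top/m$ and a permutation-invariant $B$. If $P>0$ and $P_i<P_j$, then every minimizer of $R_{\mathcal C}(P,\cdot)$ has $\hat g_i<\hat g_j$.*

(ii) *Suppose a convex margin loss has, for every $P>0$, a minimizer such that $r_k(P)<r_j(P)$ implies $\hat g_k>\hat g_j$. Then every row of $D$ is constant off the diagonal.*

We next turn to approximate minimizers and low temperatures. Here class probabilities may vanish.

**Theorem 3** *Under the conditions of Theorem 1, the following hold for every distribution and every measurable score function.*

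(i) *The excess cost satisfies*

$$\mathcal E_D\le\frac{\mathcal E_{\mathcal C}}{1-T}+\sqrt{2\varepsilon\,\mathcal E_{\mathcal C}}. \tag{8}$$

(ii) *The set $\{\mathbf u:\mathbf u\ge\mathbf g,\ \mathbf 1+L\mathbf u\ge\mathbf 0\}$ has a least element $\mathbf u^0(\mathbf g)$, and*

$$\lim_{T,\varepsilon\to0}\mathcal C(\mathbf g,c)=\mathcal H(\mathbf g,c):=(D\mathbf 1)_c+\big(N\mathbf u^0(\mathbf g)\big)_c-Mg_c.$$

*The loss $\mathcal H$ is a convex piecewise linear majorization of $D$, and $\mathcal E_D\le\mathcal E_{\mathcal H}$.*

For $\varepsilon=0$ the bound (8) is linear. For the 0-1 cost, with $L=I-\mathbf 1\mathbf 1^\top/m$ and $M=1$, we have $u^0_j=\max(g_j,\tau)$, where $\sum_j[g_j-\tau]_+=m$. Hence

$$\mathcal H(\mathbf g,c)=\max_{S\ne\emptyset}\frac{\sum_{j\in S}g_j+m(|S|-1)}{|S|}-g_c.$$

Up to scale, this is the known consistent hinge loss of Duchi et al. (2018) and Fathony et al. (2018).

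Because $\mathcal C$ is a margin loss, it is also consistent on separable problems in the sense of Long and Servedio (2013).

**Corollary 1** *Let $\mathcal F$ be a class of score functions closed under positive scaling. Suppose some $\mathbf g^*\in\mathcal F$ gives the true class positive margins almost surely. Then the expected cost tends to zero along every sequence that minimizes the expected loss $\mathcal C$ over $\mathcal F$.*

Indeed, for the true class $c$, the loss $\mathcal C(t\mathbf g^*,c)$ is at most $\mathcal C(\mathbf 0,c)$ and tends to zero as $t\to\infty$. The infimum over $\mathcal F$ is therefore zero by dominated convergence, and the majorization in Theorem 1(i) gives the claim.

Finally, strict monotonicity in Definition 1 affects the answer only on a null set of costs. Consider any nonnegative convex function of the margins that tends to zero when all margins tend to infinity. It is bounded, hence nonincreasing, along every ray with a positive direction. By continuity it is nonincreasing in each margin.

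If $v_k(D)<0$, some $P$ has $P_k=0$ and $\mathcal B(P)=\{k\}$. Lowering $g_k$ never raises the risk of such a loss at $P$, so some minimizing sequence never predicts $k$. Thus $\mathcal E_\zeta\to0$ does not imply $\mathcal E_D\to0$. The only remaining costs are those with $\min_kv_k(D)=0$. They form a Lebesgue null set, because adding $t$ to the off-diagonal entries of column $k$ adds $t$ to $v_k(D)$.

## 4 The Evaluation Algorithm

Gradient boosting and other first-order methods need the value and gradient of the loss. Algorithm 1 computes both for $\varepsilon=0$.

**Algorithm 1** Coherence$(\mathbf g,c,D,L,M,T)$

1. Set $\mathbf u=(\max_jg_j)\mathbf 1$.
2. Cycle through $j=1,\dots,m$ until convergence. At each step, hold the other coordinates fixed and replace $u_j$ by the root of $u_j-h_T\big(1+(L\mathbf u)_j\big)=g_j$.
3. Set $\mathbf q=\mathbf 1+L\mathbf u$ and $W=\operatorname{diag}(-h_T'(q_j))$.
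4. Return the value $(D\mathbf q)_c+Mh_T(q_c)$ and, as the gradient, row $c$ of $N(I+WL)^{-1}-MI$.

The left side of the scalar equation increases strictly from $-\infty$ to $\infty$, so its root is unique. The inequalities $u_k\ge g_k+h_T(q_k)$ hold initially. Each update preserves them, because it can only lower $u_j$ and raise $q_k$ for $k\neq j$.

The iterates therefore decrease and are bounded below by $\mathbf g$. Also $\mathbf q$ stays away from the boundary of $\mathcal Q$, since $h_T(q_k)\le\max_jg_j-g_k$. Each equation in (4) holds infinitely often, so by continuity the limit solves (4). The gradient formula follows from (10) in Appendix C.

## 5 Examples

**Hierarchical costs.** Let the classes be the leaves of a rooted tree, and let $D_{cj}$ be the height of the lowest common ancestor of $c$ and $j$. Then $D$ is an ultrametric: it is symmetric and $D_{cj}\le\max(D_{ck},D_{kj})$.

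Every ultrametric has the bandwagon property. To see this, let $P_k=0$ and let $j$ be a class in the support of $P$ nearest to $k$. Every $c$ in the support has $D_{cj}\le D_{ck}$, strictly for $c=j$. Hence $r_j(P)<r_k(P)$.

A small instance is

$$D=\begin{pmatrix}0&1&2\\1&0&2\\2&2&0\end{pmatrix},\qquad L=\begin{pmatrix}3&-2&-1\\-2&3&-1\\-1&-1&2\end{pmatrix},\qquad DL=\begin{pmatrix}-4&1&3\\1&-4&3\\2&2&-4\end{pmatrix}.$$

With $M=5$ and $\varepsilon>0$, the loss (6) is Fisher consistent for this cost. By Proposition 1, no loss of the form (2) is.

**Asymmetric costs.** Let $m\geq3$, and suppose that in each row the ratio of the largest to the smallest off-diagonal entry is below $(m-1)/(m-2)$. Then $L=I-\mathbf 1\mathbf 1^\top/m$ is admissible, because

$$m(DL)_{ck}=(m-1)D_{ck}-\sum_{j\ne c,k}D_{cj}>0\qquad(c\neq k).$$

**Excluded costs.** For $D_{cj}=(c-j)^2$ with $m\ge3$, equal mass on classes 1 and 3 makes class 2 the only Bayes class. For the Hamming distance on three bits, equal mass on 110, 101 and 011 makes 111 the only Bayes class. In both cases some $v_k$ is negative. The cost $|c-j|$ with $m\ge3$ has $\min_kv_k=0$, so it also fails the conditions of Theorem 2.

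## 6 Conclusion

Convexity, smoothness, the margin principle, Fisher consistency and probability recovery can be had together exactly for costs with the bandwagon property. For these costs we have constructed coherence functions whose risk bound persists at zero temperature. We have not classified losses that are only weakly monotone on the null set of costs with $\min_kv_k(D)=0$. Our results are theoretical, and the empirical behavior of boosting with (6) remains to be studied.

## A Proof of Proposition 1

Put $K_{cc}=1$ and $x_j=e^{g_j/T}$. The matrix with entries $\partial\zeta(\mathbf g,c)/\partial g_j$ has zero row sums and off-diagonal entries $w_cK_{cj}x_j/(K\mathbf x)_c$. By convexity, $\mathbf g$ minimizes the risk for $P$ exactly when $\big(P_cw_c/(K\mathbf x)_c\big)_c$ is a stationary measure of the Markov chain with jump rates $K_{cj}x_j$.

By the Markov chain tree theorem (Anantharam and Tsoucas, 1989), the stationary measure is proportional to $(\tau_c)_c$. Here $\tau_c$ is the sum, over spanning trees directed toward $c$, of the product of the rates along the edges. So $\mathbf g$ is a minimizer for the positive vector $P_c\propto(K\mathbf x)_c\tau_c/w_c$.

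Fix $k$, set $x_k=t\in(0,1)$, and set all other coordinates to 1. Consistency makes all classes other than $k$ Bayes classes. Thus, for $i,j\ne k$,

$$\sum_c(D_{ci}-D_{cj})\,(K\mathbf x)_c\,\tau_c/w_c=0\qquad\text{for all }t\in(0,1).$$

Each $(K\mathbf x)_c$ has degree one in $t$. The polynomial $\tau_k$ has degree $m-1$, attained by the star centered at $k$. For $c\ne k$ the degree of $\tau_c$ is at most $m-2$, because the edge leaving $k$ carries no factor $t$. The coefficient of $t^m$ therefore gives $D_{ki}=D_{kj}$. ∎

## B Proofs of Lemmas 1–3

**Proof of Lemma 1.** Fix $k$. Since $v_k(D)>0$, the minimax theorem gives a probability vector $\boldsymbol\lambda^k$ with $\lambda^k_k=0$ and

$$D_{ck}>\sum_j\lambda^k_jD_{cj}\qquad\text{for all }c\ne k.$$

The inequalities are strict, so we may take $\lambda_j^k>0$ for all $j\ne k$.

The Markov chain with transition vectors $\boldsymbol\lambda^k$ is irreducible. It has a stationary distribution $\boldsymbol\pi>\mathbf 0$, so that $\sum_k\pi_k\boldsymbol\lambda^k=\boldsymbol\pi$. Let column $k$ of $L$ be $\pi_k(\mathbf e_k-\boldsymbol\lambda^k)$. The column sums vanish, the row sums vanish by stationarity, and both sign conditions in (3) hold. ∎

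From now on we use the identity

$$(L\mathbf u)_j=\sum_{k\ne j}|L_{jk}|\,(u_j-u_k). \tag{9}$$

It shows that $(L\mathbf u)_j\ge0$ at a maximal coordinate of $\mathbf u$, with equality only if $\mathbf u$ is constant. Hence $L$ has kernel $\mathbb R\mathbf 1$ and range $\mathbf 1^\perp$. We also use the standard fact that a square matrix with nonpositive off-diagonal entries and positive row sums has a nonnegative inverse.

**Proof of Lemma 2.** On the open convex set $U=\{\mathbf u:\mathbf 1+L\mathbf u>\mathbf 0\}$ define $\Psi_j(\mathbf u)=u_j-h_T(q_j)$. System (4) reads $\Psi(\mathbf u)=\mathbf g$.

For any solution, $\mathbf g\le\mathbf u$. If $j\in\operatorname{argmax}\mathbf u$, then (9) gives $q_j\ge1>T$, so $g_j=u_j$. These two facts prove (ii).

The Jacobian $I+WL$ of $\Psi$ has nonpositive off-diagonal entries and row sums one. Its inverse $J$ therefore exists, with $J\ge0$ and $J\mathbf 1=\mathbf 1$. In particular $\Psi(U)$ is open.

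To see that $\Psi(U)$ is closed, let $\mathbf g^n=\Psi(\mathbf u^n)$ converge. We have $g_j^n\le u_j^n\le\max_kg_k^n$. So $\mathbf u^n$ and $h_T(q^n_j)$ are bounded, and a subsequence of $\mathbf u^n$ converges inside $U$. It follows that $\Psi(U)=\mathbb R^m$.

Next we prove a comparison principle: *if $\Psi(\mathbf u)\le\Psi(\mathbf u')$, then $\mathbf u\le\mathbf u'$.* Let $j$ maximize $u_j-u_j'$. By (9), $q_j\ge q_j'$, and hence

$$u_j-u_j'\le h_T(q_j)-h_T(q_j')\le0.$$

This gives uniqueness and monotonicity of $\mathbf u(\mathbf g)$. Smoothness follows from the inverse function theorem.

Each $\Psi_j$ is concave, so for $s\in[0,1]$,

$$\Psi\big(s\mathbf u(\mathbf g)+(1-s)\mathbf u(\mathbf g')\big)\ge s\mathbf g+(1-s)\mathbf g'.$$

The comparison principle now gives convexity of each $u_j$, which completes (i).

Finally, $\Psi(\mathbf u+t\mathbf 1)=\Psi(\mathbf u)+t\mathbf 1$. Each $\mathbf q\in\mathcal Q$ equals $\mathbf 1+L\mathbf u$ for a vector $\mathbf u$ that is unique up to a shift. This proves (iii). ∎

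**Proof of Lemma 3.** For a nonempty set $S$ of classes, let $E_S\mathbf u$ be the vector that equals $\mathbf u$ on $S$ and satisfies $(LE_S\mathbf u)_k=0$ for $k\notin S$. The principal submatrix of $L$ on the complement of $S$ has a nonnegative inverse. Hence $E_S$ is a well-defined nonnegative linear map that fixes constants and depends only on the coordinates in $S$. Also $E_{S'}E_S=E_S$ for $S\subseteq S'$.

Put $\ell_S=\mathbf 1^\top(E_S\mathbf u-\mathbf u)$. The vector $E_S\mathbf u-\mathbf u$ vanishes on $S$, and its image under $L$ equals $1-q_k$ at each $k\notin S$. Thus

$$\ell_S(\mathbf q)=\sum_{k\notin S}\gamma_{S,k}(1-q_k),$$

where the $\gamma_{S,k}>0$ are the column sums of the inverse just mentioned. This formula defines $\ell_S$ on all of $\mathbb R^m$. For $\mathbf q=\mathbf 1+L\mathbf u$ and $A=\operatorname{argmax}\mathbf u$ we have three facts.

1. *If $k\in A$, then $\ell_{S\cup\{k\}}\ge\ell_S$.* Indeed $E_S\mathbf u\le\mathbf u$ on $S\cup\{k\}$, and we apply $E_{S\cup\{k\}}$.
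2. *If $u_k\le\min_{i\in S}u_i$ for all $k\notin S$, then $\ell_{S'}\le\ell_S$ for all $S'\supseteq S$.* Indeed $\mathbf u\le E_S\mathbf u$, and we apply $E_{S'}$.
3. *The sets maximizing $\ell_S$ are exactly the nonempty subsets of $A$.* Indeed $E_S\mathbf u\le(\max_ju_j)\mathbf 1$, with equality exactly when $S\subseteq A$.

Choose $\Lambda$ larger than every difference $\ell_S-\ell_{S'}$ on $\bar{\mathcal Q}$. Let $\Theta$ be the open polytope of vectors $\boldsymbol\theta=(\theta_S)_{S\neq\emptyset}$ with $0<\theta_S<\Lambda$ and $\theta_S<\theta_{S'}$ whenever $S\subsetneq S'$. Let $\rho$ be a $C^\infty$ probability density that is positive exactly on $\Theta$. For instance, on $\Theta$ take $\rho$ proportional to the product of $e^{-1/s}$ over the slacks $s$ of these inequalities. Define

$$B(\mathbf q)=\int\max_S\{\ell_S(\mathbf q)+\theta_S\}\,\rho(\boldsymbol\theta)\,d\boldsymbol\theta.$$

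This is a mollified maximum composed with an affine map, so it is convex and $C^\infty$. With the stated $\rho$ it is permutation invariant when $L=I-\mathbf 1\mathbf 1^\top/m$.

*Signs of the derivatives.* For fixed $\mathbf q$, the maximizing set $S(\boldsymbol\theta)$ is unique for almost every $\boldsymbol\theta$. Dominated convergence gives

$$\partial_kB(\mathbf q)=-\int_{\{k\notin S(\boldsymbol\theta)\}}\gamma_{S(\boldsymbol\theta),k}\,\rho(\boldsymbol\theta)\,d\boldsymbol\theta.$$

By fact 1 and the strict monotonicity of $\boldsymbol\theta$, we always have $S(\boldsymbol\theta)\supseteq A$. So $\partial_kB=0$ for $k\in A$. By fact 3, $S(\boldsymbol\theta)\subseteq A$ for all sufficiently small $\boldsymbol\theta\in\Theta$, and these have positive probability. So $\partial_kB<0$ for $k\notin A$.

*Strict convexity.* Suppose $B$ is affine on a nondegenerate segment in $\bar{\mathcal Q}$, and choose $\mathbf u$ to vary affinely along it. After shortening the segment and relabeling, we may assume $u_1\ge\dots\ge u_m$ throughout.

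The midpoint convexity gap of $\max_S\{\ell_S+\theta_S\}$ on this segment is nonnegative and continuous in $\boldsymbol\theta$. Its integral against $\rho$ is zero. Hence this maximum is affine on the segment for every $\boldsymbol\theta$ in the closure of $\Theta$.

Let $S_k=\{1,\dots,k\}$, and fix $k\ge2$ and $t\in[0,\Lambda]$. Take $\theta_S=t$ if $S\supseteq S_k$, and $\theta_S=0$ otherwise. By facts 2 and 3 the maximum equals

$$\max\{\ell_{S_1},\ \ell_{S_k}+t\}.$$

The affine function $\ell_{S_1}-\ell_{S_k}$ takes values in $[0,\Lambda]$. It must be constant on the segment, since otherwise choosing $t$ as its midpoint value would produce a kink. But

$$\ell_{S_1}-\ell_{S_k}=\sum_{i\le k}\big(\mathbf 1^\top E_{S_k}\mathbf e_i\big)(u_1-u_i),$$

and every coefficient is at least one. Induction on $k$ shows that each $u_1-u_k$ is constant. Then $\mathbf q$ is constant on the segment, a contradiction. ∎

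## C Proof of Theorem 1

(i) Substituting (4) into (6) gives

$$\mathcal C(\mathbf g,c)=F_c(\mathbf u(\mathbf g))-Mg_c+(D\mathbf 1)_c-\varepsilon B(m\mathbf e_c),\qquad F_c(\mathbf u)=(N\mathbf u)_c+\varepsilon B(\mathbf 1+L\mathbf u). \tag{10}$$

The function $F_c$ is convex on $U$. By (5), each of its partial derivatives is at least $\eta=(1-\varepsilon)\min_{i,j}N_{ij}>0$. Their sum is $M$, because $L\mathbf 1=\mathbf 0$. So $F_c$ is increasing on the convex set $U$, and Lemma 2 shows that $\mathcal C$ is convex and $C^\infty$.

All partial derivatives of $B$ on $\bar{\mathcal Q}$ lie between $-\min_{i\ne j}D_{ij}$ and $0$. Since $\mathbf q-m\mathbf e_c=\sum_{j\ne c}q_j(\mathbf e_j-\mathbf e_c)$, we get $|B(\mathbf q)-B(m\mathbf e_c)|\le(D\mathbf q)_c$. By Lemma 2(ii),

$$\mathcal C(\mathbf g,c)\ge(1-\varepsilon)(D\mathbf q)_c\ge(1-\varepsilon)D_{cj}\qquad\text{for }j\in\operatorname{argmax}\mathbf g.$$

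By Lemma 2(iii), $\mathcal C$ depends only on the margins. For $j\ne c$ we have $\partial\mathcal C(\mathbf g,c)/\partial g_j=\sum_k\partial_kF_c\,J_{kj}$. The $(j,j)$ entry of $(I+WL)J=I$ gives $J_{jj}\ge1/(1+W_{jj}L_{jj})$. Therefore

$$\frac{\eta}{1+W_{jj}L_{jj}}\le\frac{\partial\mathcal C(\mathbf g,c)}{\partial g_j}\le M. \tag{11}$$

Thus $\mathcal C$ is a nonnegative, decreasing, Lipschitz function of the margins. Extend it to $(-\infty,\infty]^{m-1}$ by monotone limits. The extension is continuous: the Lipschitz bound controls the coordinates with finite limits, and monotonicity controls those tending to infinity.

Since $h_T(q_j)\le\max_kg_k-g_j$, the number $W_{jj}$ is bounded whenever $\max_kg_k-g_j$ is. So the lower bound in (11) stays away from zero as other margins tend to $+\infty$. The extension is therefore strictly decreasing in each argument.

Finally, the differences $u_c-u_j$ are bounded on $U$, and $g_c-g_j\le u_c-u_j+h_T(q_j)$. If all margins of $c$ tend to infinity, then $q_j\to0$ for every $j\ne c$. Hence $\mathbf q\to m\mathbf e_c$ and $\mathcal C(\mathbf g,c)\to0$.

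(ii) Write $r_j=r_j(P)$. By Lemma 2(iii), minimizing the risk is equivalent to minimizing the convex function

$$\Phi(\mathbf q)=\sum_jr_jq_j+M\sum_cP_ch_T(q_c)+\varepsilon B(\mathbf q) \tag{12}$$

over $\mathcal Q$. For $P>0$ it tends to infinity at the boundary, so a minimizer $\hat{\mathbf q}$ exists. For some multiplier $\nu$,

$$r_c+MP_ch_T'(\hat q_c)+\varepsilon\,\partial_cB(\hat{\mathbf q})=\nu,\qquad c=1,\dots,m. \tag{13}$$

The second and third terms are nonpositive. By Lemmas 2(ii) and 3, both vanish for $c\in\operatorname{argmax}\hat{\mathbf g}$. Hence $\nu=\min_cr_c$ and $\operatorname{argmax}\hat{\mathbf g}\subseteq\mathcal B(P)$.

If $\varepsilon>0$, the third term is negative for every other $c$, so the two sets are equal. Moreover $\Phi$ is then strictly convex, so the minimizer is unique.

If $\varepsilon=0$ and there is a single Bayes class, the two sets are again equal. For every other class, $h_T'(\hat q_c)=(\nu-r_c)/(MP_c)<0$ determines $\hat q_c$. The sum constraint determines the remaining coordinate.

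(iii) System (7) is (13) together with the normalization of $P$. Let $(\mathbf y,\nu')$ be the difference of two solutions. Then $\mathbf y^\top\mathbf 1=0$ and $\mathbf y^\top(D-MW)=\nu'\mathbf 1^\top$. Multiplying on the right by $L$ gives

$$\mathbf y^\top\big[N-M(I+WL)\big]=\mathbf 0^\top,\qquad\text{that is,}\qquad\mathbf y^\top(NJ/M)=\mathbf y^\top.$$

The matrix $NJ/M$ has row sums one. Its entries are positive, because $N$ is positive and $J$ is nonnegative and invertible. By the Perron–Frobenius theorem, $\mathbf y$ is a multiple of a positive vector. Since its coordinates sum to zero, $\mathbf y=\mathbf 0$, and then $\nu'=0$. ∎

## D Proofs of Theorem 2 and Proposition 2

**Lemma 4** *Let $\zeta$ be a convex margin loss. Suppose that $P^n\to P$ and that $\mathbf g^n$ minimizes $R_\zeta(P^n,\cdot)$. If $P_c>0$ and $P_k=0$, then $g_c^n-g_k^n\to\infty$.*

**Proof.** Put $a_n=\max_{i:P_i>0}P_i/P_i^n$, so that $a_n\to1$. Since $\zeta\ge0$, every $\mathbf g$ satisfies

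$$R_\zeta(P,\mathbf g^n)\le a_nR_\zeta(P^n,\mathbf g^n)\le a_nR_\zeta(P^n,\mathbf g)\longrightarrow R_\zeta(P,\mathbf g).$$

Thus $\mathbf g^n$ is a minimizing sequence for $P$, and $\zeta(\mathbf g^n,c)$ is bounded.

Setting all arguments of $f_c$ but one to $\infty$ gives a lower bound for $f_c$. This bound is convex and strictly decreasing in the remaining argument, so it tends to infinity at $-\infty$. Hence all margins of $c$ under $\mathbf g^n$ are bounded below.

Suppose the conclusion fails. Along a subsequence, these margins converge in $(-\infty,\infty]^{m-1}$ and $g_c^n-g_k^n$ has a finite limit. By continuity and strict monotonicity of $f_c$, the difference $\zeta(\mathbf g^n,c)-\zeta(\mathbf g^n-\mathbf e_k,c)$ tends to a positive number. Lowering $g_k$ raises the loss of no class in the support of $P$. This contradicts the fact that $\mathbf g^n$ is minimizing for $P$. ∎

**Proof of Theorem 2.** Lemma 1 gives (a)⇒(b), Theorem 1 with $\varepsilon>0$ gives (b)⇒(c), and (c)⇒(d) is immediate.

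Assume (d), and suppose that $k\in\mathcal B(P)$ with $P_k=0$. For $0<t<1$, class $k$ is the only Bayes class of $(1-t)P+t\mathbf e_k$. This remains true under small perturbations. So there are positive vectors $P^n\to P$ with $\mathcal B(P^n)=\{k\}$. By (d) they have minimizers in which $g_k^n$ is maximal, contradicting Lemma 4. Hence (a) holds. ∎

**Proof of Proposition 2.** (i) Here

$$\Phi(\mathbf q)=m+\sum_cP_c\psi(q_c)+\varepsilon B(\mathbf q),\qquad \psi(t)=Mh_T(t)-t,$$

and $\psi'<0$. Exchanging $\hat q_i$ and $\hat q_j$ changes $\Phi$ by $(P_j-P_i)\big(\psi(\hat q_i)-\psi(\hat q_j)\big)$. This change must be nonnegative, so $\hat q_i\le\hat q_j$.

If equality held, stationarity and the symmetry of $B$ would give $P_i\psi'(\hat q_i)=P_j\psi'(\hat q_i)$, which is impossible. Since $\hat g_c=\hat q_c-h_T(\hat q_c)$ up to a common shift, we obtain $\hat g_i<\hat g_j$.

(ii) Suppose $D_{ck}<D_{cj}$ for distinct $c,j,k$. Choose $P$ with $P_k=0$ and all other coordinates positive, close enough to $\mathbf e_c$ that $r_k(P)<r_j(P)$. For positive vectors $P^n\to P$, the hypothesis gives minimizers with $g_k^n>g_j^n$ for large $n$. This contradicts Lemma 4. ∎

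## E Proof of Theorem 3

(i) Fix any $P$ and $\mathbf g$. Let $j$ be the predicted class and $i$ a Bayes class. We claim that

$$R_{\mathcal C}(P,\mathbf g)-\inf_{\mathbf g'}R_{\mathcal C}(P,\mathbf g')\ge t(r_j-r_i)-\frac{\varepsilon t^2}{2},\qquad0<t\le1-T. \tag{14}$$

This is trivial if $i=j$. Otherwise put $\mathbf q'=\mathbf q+t(\mathbf e_i-\mathbf e_j)$. By Lemma 2(ii), $q_j'\ge T$. So $\mathbf q'\in\mathcal Q$ and $h_T(q_j')=0$, while $h_T(q_i')\le h_T(q_i)$.

By Lemma 3, $\partial_iB(\mathbf q)-\partial_jB(\mathbf q)\le0$. The last condition in (5) then gives $B(\mathbf q')-B(\mathbf q)\le t^2/2$. Comparing $\Phi(\mathbf q)$ with $\Phi(\mathbf q')$ in (12) proves (14).

Taking expectations gives $\mathcal E_D\le\mathcal E_{\mathcal C}/t+\varepsilon t/2$. If $\varepsilon=0$, take $t=1-T$. If $\mathcal E_{\mathcal C}=0$, let $t\to0$. Otherwise take $t=\min\{1-T,\sqrt{2\mathcal E_{\mathcal C}/\varepsilon}\}$. Each case yields (8).

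(ii) Fix $\mathbf g$. The solutions of (4) lie between $\mathbf g$ and $(\max_jg_j)\mathbf 1$ for all $T$. Let $\bar{\mathbf u}$ be a limit point as $T\to0$, and put $\bar{\mathbf q}=\mathbf 1+L\bar{\mathbf u}$. Then $\bar{\mathbf u}\ge\mathbf g$ and $\bar{\mathbf q}\ge\mathbf 0$. Moreover $\bar u_j=g_j$ whenever $\bar q_j>0$, because $h_T$ vanishes on $[T,\infty)$.

Let $\mathbf u'\ge\mathbf g$ satisfy $\mathbf 1+L\mathbf u'\ge\mathbf 0$, and suppose $\bar{\mathbf u}-\mathbf u'$ has a positive maximum at $j$. Then $\bar u_j>g_j$, so $\bar q_j=0$ and $\big(L(\bar{\mathbf u}-\mathbf u')\big)_j\le0$. By (9), $\bar{\mathbf u}-\mathbf u'$ is a positive constant vector. This forces $\bar{\mathbf q}=\mathbf 0$, contradicting $\sum_j\bar q_j=m$.

Hence $\bar{\mathbf u}$ is the least element $\mathbf u^0(\mathbf g)$. All limit points therefore coincide, and (10) gives the stated limit. Each $u^0_j(\mathbf g)$ is the value of a linear minimization program with $\mathbf g$ in its right-hand side, so it is convex and piecewise linear. Since $N$ is positive, the same holds for $\mathcal H$.

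Let $j\in\operatorname{argmax}\mathbf g$. Passing to the limit in Lemma 2(ii) gives $\bar q_j\ge1$. Therefore

$$\mathcal H(\mathbf g,c)=(D\bar{\mathbf q})_c+M(\bar u_c-g_c)\ge(D\bar{\mathbf q})_c\ge D_{cj}.$$

For a Bayes class $i$ it follows that

$$R_{\mathcal H}(P,\mathbf g)\ge\sum_kr_k\bar q_k\ge mr_i+(r_j-r_i).$$

Choose $\mathbf g^*$ with $\mathbf 1+L\mathbf g^*=m\mathbf e_i$. Then $\mathbf u^0(\mathbf g^*)=\mathbf g^*$ and $R_{\mathcal H}(P,\mathbf g^*)=mr_i$. So the conditional excess risk of $\mathbf g$ is at least $r_j-r_i$. Taking expectations gives $\mathcal E_D\le\mathcal E_{\mathcal H}$. ∎
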